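\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Sample-Complexity Bounds for\\ Few-for-Many Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When many objectives must share a few deployed options, a learner has to find good representatives from noisy vector feedback. \citet{Xue:2026} proved instance-dependent sample-complexity bounds for two algorithms that do so: \textsc{GFM-Elim} for known objective groups and \textsc{AFM-Elim} for latent groups. We give one short, self-contained proof of both bounds, for the same algorithms and with no loss in the constants. Every elimination test in either algorithm checks the sign of a slight underestimate of a gap. It follows that an arm sampled in phase $r+1$ has effective gap at most $2^{-r}$, and this one implication gives both termination and the sample bound. The proof needs no case analysis of how an arm leaves the sampling set, and it covers arbitrary families of candidate sets.
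\end{abstract}

\section{Introduction}
A service with many kinds of users can often maintain only a few models, and would like each kind of user to be handled well by one of them. This is the \emph{few-for-many} problem \citep{Lin:2025}. \citet{Xue:2026} studied its bandit version, in which the quality of each option is unknown and is observed with noise. The learner must choose either one arm for each prescribed group of objectives, or $L$ arms for all objectives together. Their main result, stated as Theorems~1 and~2 for the two settings, bounds the cost of phased elimination by a sum of inverse squared \emph{effective gaps}, one for each arm.

The difficulty is that an arm may be sampled for two reasons. It may belong to a plausible answer, or it may help to estimate the ideal value against which answers are measured. The original analysis follows each role until it ends. It shows in turn that best arms survive, that the loss intervals are valid and narrow, that the optimal answer survives, and that poor answers and poor benchmark arms are removed. It then distinguishes four ways in which a role can end. These steps are carried out once for each setting. We know of no other proof.

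We ask instead what must be true of an arm that is \emph{still being sampled}. The answer can be read off from one invariant, and it is exactly the condition that defines the effective gap. This note makes three contributions.
\begin{itemize}
    \item We write both elimination rules as sign tests of a score satisfying
    $\text{score}\leq\text{gap}\leq\text{score}+\text{error}$.
    The benchmark score is the input to the candidate score, so two displayed inequalities supply all the survival and elimination statements.
    \item We deduce termination and the sample bound from a single implication, without determining when any individual candidate or benchmark arm is removed.
    \item We obtain both theorems of \citet{Xue:2026} at full strength, as cases of one statement about arbitrary candidate families.
\end{itemize}

\paragraph{Related Work.}
Discarding an option when its optimistic loss exceeds a rival's pessimistic loss goes back to Hoeffding races \citep{Maron:1993} and successive elimination \citep{EvenDar:2006}. Trapping the active set between the optimum and a sublevel set of the gap is a standard device in phased elimination, and we borrow it from analyses such as that of \citet{Fiez:2019}. Passing confidence bounds through monotone min--max maps is also established practice \citep{Garivier:2016,Huang:2017}. For vector feedback, \citet{Shang:2020} studied the present target with one representative and equal weights, and their regret analysis uses two-sided bounds on underestimated objective-wise gaps. \citet{Chen:2025} treated the case of one best arm per objective. The model, algorithms, effective gaps and bounds below are due to \citet{Xue:2026}. So is the max--min expression for the loss, which they use for a set-cover relaxation. Our contribution is the shorter argument, which assumes none of their lemmas.

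\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and $[x]_+=\max\{x,0\}$. Inequalities between arrays, and the addition of a scalar to an array, are understood entrywise. There are $K$ arms and $M$ objectives, with unknown means $\mu_{a,m}\in[0,1]$ and known weights $\lambda_m>0$. The arm $a_t$ pulled at time $t$ is determined by the history $\mathcal F_{t-1}$. It returns $\bm y_t\in\mathbb R^M$, where, for a known $\sigma>0$,
\begin{equation}\label{eq:noise}
\mathbb E\bigl[e^{s(y_{t,m}-\mu_{a_t,m})}\bigm|\mathcal F_{t-1}\bigr]\leq e^{\sigma^2s^2/2},
\qquad s\in\mathbb R,\ m\in[M].
\end{equation}
No independence is assumed. The ideal values and objective-wise gaps are
\[
\mu_m^\star=\max_{a\in[K]}\mu_{a,m},
\qquad
g_{m,a}=\mu_m^\star-\mu_{a,m}.
\]

\paragraph{Few-for-Many Identification.}
Let $G_1,\ldots,G_Q$ be a partition of $[M]$ into nonempty groups. Group $q$ comes with a family $\mathcal S_q$ of nonempty subsets of $[K]$, called its \emph{candidates}. We take $|\mathcal S_q|\geq2$, since a group with one candidate needs no samples. For $S\in\mathcal S_q$ and an array $x=(x_{m,a})$, put
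\[
F_{q,S}(x)=\max_{m\in G_q}\lambda_m\Bigl[\min_{a\in S}x_{m,a}\Bigr]_+,
\qquad
\overline\lambda_q=\max_{m\in G_q}\lambda_m.
\]
The coverage loss of $S$ is $F_{q,S}(g)=\max_{m\in G_q}\lambda_m(\mu_m^\star-\max_{a\in S}\mu_{a,m})$. The learner must find, for every $q$, the candidate $S_q^\star$ of least loss, which is assumed unique. Minima, maxima and positive parts are nondecreasing, and grow by at most $w$ when their arguments do. Hence
\begin{equation}\label{eq:monotone}
0\leq x'-x\leq w
\quad\Longrightarrow\quad
0\leq F_{q,S}(x')-F_{q,S}(x)\leq\overline\lambda_q w.
\end{equation}

\paragraph{Known Objective Groups.}
This setting of \citet{Xue:2026} is the case $\mathcal S_q=\{\{a\}:a\in[K]\}$. The loss $F_{q,\{a\}}(g)$ is their $R_q(a)$.

\paragraph{Latent Objective Groups.}
This is the case $Q=1$ and $\mathcal S_1=\{S\subseteq[K]:|S|=L\}$. The loss $F_{1,S}(g)$ is their $\Phi(S)$.

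\section{Finite-Time Elimination}
Algorithm~\ref{alg:elim} states the two procedures of \citet{Xue:2026} in this notation. It keeps benchmark arms $\mathcal B_{m,r}$ for each objective and active candidates $\mathcal C_{q,r}$ for each group. For $\delta\in(0,1)$, phase $r$ uses
\begin{equation}\label{eq:schedule}
\epsilon_r=2^{-r},
\qquad
\delta_r=\frac{6\delta}{\pi^2r^2},
\qquad
n_r=\left\lceil\frac{2\sigma^2}{\epsilon_r^2}\log\frac{2KM}{\delta_r}\right\rceil.
\end{equation}
Let $\widehat g$ be the array of empirical gaps in that phase. The \emph{score} of a benchmark arm $a$ for objective $m$ is $\widehat g_{m,a}-2\epsilon_r$, and the score of a candidate $S$ is
\begin{equation}\label{eq:score}
D_{q,r}(S)=F_{q,S}(\widehat g-2\epsilon_r)-\min_{S'\in\mathcal C_{q,r}}F_{q,S'}(\widehat g+2\epsilon_r).
\end{equation}
Either kind of item is kept exactly when its score is nonpositive.

\begin{algorithm}[tb]
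\caption{\textsc{GFM-Elim} and \textsc{AFM-Elim} \citep{Xue:2026} in common notation}
\label{alg:elim}
\begin{algorithmic}[1]
\Require $\delta$, groups $(G_q)$, candidate families $(\mathcal S_q)$, weights $(\lambda_m)$
\State $\mathcal B_{m,1}\gets[K]$ and $\mathcal C_{q,1}\gets\mathcal S_q$ for all $m$ and $q$
\For{$r=1,2,\ldots$}
    \State $\mathcal Q_r\gets\{q:|\mathcal C_{q,r}|>1\}$
    \State \textbf{if} $\mathcal Q_r=\emptyset$ \textbf{then return} the remaining candidate of each group
    \State $\mathcal U_r\gets\bigcup_{q\in\mathcal Q_r}\bigl(\bigcup_{S\in\mathcal C_{q,r}}S\ \cup\ \bigcup_{m\in G_q}\mathcal B_{m,r}\bigr)$
    \State Bring each $a\in\mathcal U_r$ up to $n_r$ pulls in total, and let $\widehat\mu^{(r)}_{a,m}$ be its sample means
    \For{$q\in\mathcal Q_r$}
        \State $\widehat g_{m,a}\gets\max_{b\in\mathcal B_{m,r}}\widehat\mu^{(r)}_{b,m}-\widehat\mu^{(r)}_{a,m}$ for $m\in G_q$ and $a\in\mathcal U_r$
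        \State $\mathcal B_{m,r+1}\gets\{a\in\mathcal B_{m,r}:\widehat g_{m,a}-2\epsilon_r\leq0\}$ for $m\in G_q$
        \State $\mathcal C_{q,r+1}\gets\{S\in\mathcal C_{q,r}:D_{q,r}(S)\leq0\}$
    \EndFor
    \State Carry the sets of all other groups over to phase $r+1$
\EndFor
\end{algorithmic}
\end{algorithm}

Only the notation has changed. Indeed, $\min_{a\in S}\widehat g_{m,a}$ is the empirical benchmark minus $\max_{a\in S}\widehat\mu^{(r)}_{a,m}$, so $F_{q,S}(\widehat g\mp2\epsilon_r)$ are the optimistic and pessimistic losses in Eqs.~(3) and~(6) of \citet{Xue:2026}. Algorithm~\ref{alg:elim} is therefore \textsc{GFM-Elim} for known groups and \textsc{AFM-Elim} for latent groups.

To state the guarantee, let $\Delta_q(S)=F_{q,S}(g)-F_{q,S_q^\star}(g)$ be the gap of a candidate, and set
\[
\rho_q=\min_{S\in\mathcal S_q\setminus\{S_q^\star\}}\frac{\Delta_q(S)}{8\overline\lambda_q},
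\qquad
\gamma_{q,a}=\min\left\{\min_{S\in\mathcal S_q:\,a\in S}\frac{\Delta_q(S)}{8\overline\lambda_q},\ \min_{m\in G_q}\frac{g_{m,a}}{4}\right\},
\]
where an empty minimum is $+\infty$. The effective gap of arm $a$ is
\begin{equation}\label{eq:gap}
\Gamma_a=\min_{q\in[Q]}\max\{\rho_q,\gamma_{q,a}\}\in(0,1].
\end{equation}
Since $\max\{\rho_q,\cdot\}$ commutes with minima, this equals $\Gamma_a$ in Eq.~(4) of \citet{Xue:2026} for known groups, and $\Gamma_{L,a}$ in their Eq.~(7) for latent groups.

\begin{theorem}[Instance-dependent sample complexity]\label{thm:main}
On an event of probability at least $1-\delta$, Algorithm~\ref{alg:elim} stops, outputs $(S_1^\star,\ldots,S_Q^\star)$, and pulls each arm $a$ at most
\begin{equation}\label{eq:bound}
\left\lceil\frac{8\sigma^2}{\Gamma_a^2}
\log\left(\frac{\pi^2KM}{3\delta}\Bigl(\log_2\frac{2}{\Gamma_a}\Bigr)^2\right)\right\rceil
\end{equation}
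times. In particular, both \textsc{GFM-Elim} and \textsc{AFM-Elim} have sample complexity
\[
\widetilde O\left(\sigma^2\sum_{a=1}^K\frac{1}{\Gamma_a^2}\log\frac{KM}{\delta}\right).
\]
\end{theorem}

Theorem~\ref{thm:main} contains Theorems~1 and~2 of \citet{Xue:2026}. As in that paper, $\widetilde O$ suppresses the iterated logarithm and the rounding, which costs at most one pull per arm. Eq.~(\ref{eq:bound}) is no larger than the explicit bound in their proofs, which has $1+\lceil\log_2(1/\Gamma_a)\rceil$ in place of $\log_2(2/\Gamma_a)$. Their assumption of a unique best arm for each objective is not needed.

The full proof is in Appendix~\ref{app:analysis}, and its idea is visible in Eq.~(\ref{eq:gap}). Sampling arm $a$ in phase $r+1$ requires a group $q$ that is unresolved and that still has a use for $a$. On the confidence event, the first condition forces $\rho_q\leq\epsilon_r$ and the second forces $\gamma_{q,a}\leq\epsilon_r$. The maximum in Eq.~(\ref{eq:gap}) expresses that both conditions hold, and the minimum that they hold for some group.

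\paragraph{Comparison with the Original Proof.}
Appendices~E and~F of \citet{Xue:2026} use five lemmas and two counting arguments. We keep the standard concentration step, their Lemma~1, and rely on the same elementary stability of maxima. One invariant, Lemma~\ref{lem:invariant} below, replaces their Lemmas~2--5 and the benchmark-elimination estimates inside their two theorem proofs. There is a saving even for either theorem alone. Survival and elimination are the two sides of one inequality, and termination follows from the same implication as the sample bound. We also never ask whether an arm belongs to the optimal answer, or whether its role ends through elimination or through resolution of its group.

\section{Conclusion and Future Work}
The finite-time guarantees for known and latent groups both follow from a concentration bound and one invariant. The candidate step uses the form of the loss only through Eq.~(\ref{eq:monotone}), so it also applies to other monotone Lipschitz functions of the gaps. We have not revisited the lower bound, the Track-and-Stop procedure or the bicriteria relaxation of \citet{Xue:2026}, which are separate results. It would be useful to know for which candidate families $\sigma^2\sum_a\Gamma_a^{-2}$ is comparable to the characteristic time in their lower bound.

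\appendix

\section{Analysis of the Elimination Method}\label{app:analysis}

\subsection{Confidence event and invariant}
Let $\mathcal E$ be the event that every sample mean computed by Algorithm~\ref{alg:elim} satisfies $|\widehat\mu^{(r)}_{a,m}-\mu_{a,m}|\leq\epsilon_r$.

\begin{lemma}[Confidence event]\label{lem:event}
$\mathbb P(\mathcal E)\geq1-\delta$.
\end{lemma}

\begin{proof}
This is the usual Chernoff argument. Fix $a$ and $m$. Let $Z_n$ be the total noise in coordinate $m$ over the first $n$ pulls of $a$, where a pull that never occurs contributes $0$. Splitting according to the time of the $n$-th pull, including the case that there is none, Eq.~(\ref{eq:noise}) gives $\mathbb E e^{sZ_n}\leq e^{\sigma^2s^2/2}\,\mathbb E e^{sZ_{n-1}}$. Hence $\mathbb E e^{sZ_n}\leq e^{n\sigma^2s^2/2}$, and Markov's inequality with $s=\pm\epsilon_r/\sigma^2$ yields
\[
\mathbb P\bigl(|Z_{n_r}|>n_r\epsilon_r\bigr)\leq2e^{-n_r\epsilon_r^2/(2\sigma^2)}\leq\frac{\delta_r}{KM}.
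\]
Whenever $\widehat\mu^{(r)}_{a,m}$ is computed, its error is $Z_{n_r}/n_r$. Now sum over $a$, $m$ and $r$, using $\sum_r\delta_r=\delta$.
\end{proof}

\begin{lemma}[Invariant]\label{lem:invariant}
On $\mathcal E$, for every phase $r$, every $q\in\mathcal Q_r$ and every $m\in G_q$,
\begin{align*}
\{a:g_{m,a}=0\}&\subseteq\mathcal B_{m,r+1}\subseteq\{a:g_{m,a}\leq4\epsilon_r\},\\
\{S:\Delta_q(S)=0\}&\subseteq\mathcal C_{q,r+1}\subseteq\{S:\Delta_q(S)\leq8\overline\lambda_q\epsilon_r\}.
\end{align*}
\end{lemma}

\begin{proof}
We use induction on $r$. The items of gap zero belong to $\mathcal B_{m,r}$ and $\mathcal C_{q,r}$: this holds by initialization if $r=1$, and otherwise by the induction hypothesis, since $\mathcal Q_r\subseteq\mathcal Q_{r-1}$.

In particular, $\max_{b\in\mathcal B_{m,r}}\widehat\mu^{(r)}_{b,m}$ is within $\epsilon_r$ of $\mu_m^\star$. Thus $|\widehat g-g|\leq2\epsilon_r$ on $G_q\times\mathcal U_r$, that is,
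\begin{equation}\label{eq:first}
0\leq g-(\widehat g-2\epsilon_r)\leq4\epsilon_r,
\qquad
0\leq(\widehat g+2\epsilon_r)-g\leq4\epsilon_r.
\end{equation}
Let $S\in\mathcal C_{q,r}$, and take minima over $S'\in\mathcal C_{q,r}$. All these candidates are subsets of $\mathcal U_r$, and one of them is $S_q^\star$. Therefore
\begin{equation}\label{eq:second}
\begin{aligned}
\Delta_q(S)-D_{q,r}(S)
={}&\Bigl(F_{q,S}(g)-F_{q,S}(\widehat g-2\epsilon_r)\Bigr)\\
&+\Bigl(\min_{S'}F_{q,S'}(\widehat g+2\epsilon_r)-\min_{S'}F_{q,S'}(g)\Bigr)
\in[0,\,8\overline\lambda_q\epsilon_r],
\end{aligned}
\end{equation}
because each bracket lies in $[0,4\overline\lambda_q\epsilon_r]$ by Eqs.~(\ref{eq:monotone}) and~(\ref{eq:first}).

So every active item satisfies $\text{score}\leq\text{gap}\leq\text{score}+w$, with $w=4\epsilon_r$ for benchmark arms by Eq.~(\ref{eq:first}), and $w=8\overline\lambda_q\epsilon_r$ for candidates by Eq.~(\ref{eq:second}). An item is kept exactly when its score is nonpositive. Hence items of gap zero are kept, and kept items have gap at most $w$.
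\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:event}, it suffices to argue on $\mathcal E$. Suppose that $a\in\mathcal U_{r+1}$ with $r\geq1$, and let $q\in\mathcal Q_{r+1}\subseteq\mathcal Q_r$ be a group that contributes $a$ to this set. The family $\mathcal C_{q,r+1}$ has at least two members, so it has one other than $S_q^\star$, and Lemma~\ref{lem:invariant} gives $\rho_q\leq\epsilon_r$. The arm $a$ lies in a surviving candidate or benchmark set of group $q$, so the same lemma gives $\gamma_{q,a}\leq\epsilon_r$. Thus $\Gamma_a\leq2^{-r}$. Shifting the index, and using $\Gamma_a\leq1$ for the first phase, we obtain
\begin{equation}\label{eq:key}
a\in\mathcal U_r\quad\Longrightarrow\quad 2^r\leq\frac{2}{\Gamma_a}
\qquad\text{for all }r\geq1.
\end{equation}
Every phase that does not return has $\mathcal U_r\neq\emptyset$, so Eq.~(\ref{eq:key}) forces the algorithm to stop. Its output is correct because, by Lemma~\ref{lem:invariant}, no $S_q^\star$ is ever removed. Finally, arm $a$ is pulled
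\[
n_r=\left\lceil2\sigma^2\,4^r\log\frac{\pi^2KMr^2}{3\delta}\right\rceil
\]
times, where $r$ is the last phase with $a\in\mathcal U_r$. Substituting Eq.~(\ref{eq:key}) gives Eq.~(\ref{eq:bound}).
\end{proof}

\end{document}
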